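\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Convergence Rates for Histogram and Boundary-Corrected Kernel Density Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density balancing estimates the bias function of a symmetric density on the unit square by rescaling a density estimate to have uniform marginals. For a strictly positive density with two bounded continuous derivatives, Park, Hao, Niu and Hu state that the $L^2$ error at the usual optimal bandwidth is $O_P(n^{-1/4})$ for a histogram and $O_P(n^{-1/3})$ for a Gaussian kernel. We derive both rates for exact balancing from one algebraic identity and a bias--variance calculation, with no further assumption on the density. The Gaussian kernel is given the standard linear boundary correction. Some correction is necessary: for the uncorrected kernel we show that the stated rate fails on $[0,1]$, although it holds on every compact subinterval of $(0,1)$. With smaller bandwidths, the same proof gives $n^{-1/3}$ for the histogram and $n^{-2/5}$ for the corrected kernel.
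\end{abstract}

\section{Introduction}
Rescaling a positive matrix until its rows and columns all have the same sum is a classical way to remove multiplicative distortions from a table of counts \citep{Sinkhorn64}. In genomics, it is a standard normalization for Hi-C contact maps \citep{Imakaev12}. \citet{Park25} placed this practice in a statistical model. They regard the contacts as a sample of size $n$ from a symmetric density $f(x,y)=g(x)f^*(x,y)g(y)$, where $f^*$ has uniform marginals, and they estimate the bias function $g$ by balancing an estimate of $f$. Their main result, Theorem~2 of that paper, concerns strictly positive $f$ with two bounded continuous derivatives. It states that at the optimal bandwidth the $L^2$ error is $O_P(n^{-1/4})$ for a histogram and $O_P(n^{-1/3})$ for a Gaussian kernel.

Their argument combines Birkhoff's contraction theorem, a general scaling theorem for kernels, an inverse function argument with Fr\'echet derivatives, and textbook rates for density estimation. It also leaves three gaps. First, the inverse function argument needs a uniform lower bound on the derivative, which is only shown to be nonzero. Second, the resulting constant depends on the random balancing function, whose size is not controlled. Third, the textbook rate for the Gaussian kernel does not apply to a density that is positive on the boundary of its support.

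In this paper, we give a complete proof that uses none of these four tools. We measure the error by $z=(\hat g-g)/(\hat g+g)$. In this variable the balancing equation becomes, with no remainder term,
\[
\int_0^1 W(x,y)\{z(x)+z(y)\}\,dy=R(x),
\]
where $W$ is symmetric and bounded below by a positive constant, and $R$ is an average of $n$ independent terms. Multiplying by $z(x)$ and integrating gives $\norm{z}_2\le C\norm{R}_2$. It remains to compute the mean and variance of $R$, and to check by Bernstein's inequality that the density estimate stays between positive constants.

We make two points of the statement precise. As in Corollary~1 of \citet{Park25}, the output $\hat g$ is understood to balance the density estimate exactly; see Section~\ref{sec:kdb}. In addition, we correct the Gaussian kernel at the boundary, because the kernel half of the theorem is false otherwise. Proposition~\ref{prop:plain} proves this, and also shows that the uncorrected kernel attains the stated rate away from the endpoints. The histogram needs no correction.

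\section{Matrix Balancing}
\subsection{Background}
Integrals without limits are over $[0,1]$. We call a measurable function \emph{admissible} if it lies between two positive constants. A \emph{bias function} of a symmetric admissible function $F$ on $[0,1]^2$ is an admissible $G$ such that
\begin{equation}\label{eq:bal}
G(x)=\int\frac{F(x,y)}{G(y)}\,dy\qquad\text{for all }x\in[0,1].
\end{equation}
Equivalently, $F(x,y)/\{G(x)G(y)\}$ has uniform marginals. The reciprocal $1/G$ is the balancing function. The symmetric Sinkhorn--Knopp iteration is
\begin{equation}\label{eq:ssk}
G_0=1,\qquad r_t(x)=\int\frac{F(x,y)}{G_t(x)G_t(y)}\,dy,\qquad G_{t+1}=G_t\sqrt{r_t}.
\end{equation}
Matrices are a special case. If $F=A_{ij}/h$ on cell $(i,j)$ of a grid of width $h$, then \eqref{eq:ssk} is the symmetric balancing algorithm for the matrix $A$.

Existence and uniqueness of the solution go back to \citet{Sinkhorn64} for matrices and to \citet{Nowosad66} and \citet{BLN94} for kernels. Convergence of the symmetric iteration for matrices was shown by \citet{KRU14}.

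\subsection{Earlier Stability Results}
\citet{Sinkhorn72} proved that the balanced matrix depends continuously on the input. \citet[Lemma~9]{Landa22} bounded the error in the scaling vectors by the error in the marginals, in the maximum norm, by comparing extreme entries. \citet[Lemma~A.2]{LC23} gave a symmetric version. More recently, \citet[Theorem~2.5]{DLP26} allowed zero entries, using a fixed point argument around the linearized problem. These bounds require the marginal error to be small in the maximum norm.

The closest predecessor of our argument is the $L^2$ error bound of \citet[Section~4.1]{RS22} in entropic optimal transport. They bound the potentials, differentiate a dual functional twice to obtain strong concavity, and apply a Polyak--{\L}ojasiewicz inequality.

We take from Landa and from Rigollet and Stromme the plan of inserting the true scaling into the empirical equation. The quadratic form in \eqref{eq:energy} below is that of a signless Laplacian, and its bipartite analogue appears in Lemma~11 of Rigollet and Stromme. Our simplification is the choice of $z$. With it, the key inequality \eqref{eq:key} needs no functional, no derivative, no smallness assumption, and no prior estimate of $\hat g$.

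\section{Statistical Model}\label{sec:model}
We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from a density $f$ on $[0,1]^2$ that satisfies the assumptions of \citet{Park25}:
\begin{enumerate}[(a)]
\item $f$ is symmetric, continuous and strictly positive on the closed square;
\item $f$ has bounded, continuous partial derivatives of first and second order.
\end{enumerate}
By (a), $f$ is admissible. The target is its bias function $g$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, but not on $n$, the bandwidth or the sample.

\section{Balancing Algorithms}
\subsection{Histogram and Kernel Balancing}\label{sec:kdb}
Fix a bandwidth $0<h\le1/2$. All our density estimates have the symmetric product form
\begin{equation}\label{eq:fhat}
\hat f(x,y)=\frac1{2n}\sum_{i=1}^n\bigl\{k(x,X_i)k(y,Y_i)+k(x,Y_i)k(y,X_i)\bigr\}.
\end{equation}
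For the \emph{histogram}, $1/h$ is an integer, and $k(x,s)$ equals $1/h$ if $x$ and $s$ lie in the same bin and $0$ otherwise.

For the \emph{boundary-corrected Gaussian kernel}, let $\varphi$ be the standard normal density, write $v=(s-x)/h$, and set
\begin{equation}\label{eq:gauss}
k(x,s)=\frac{\mu_2(x)-\mu_1(x)v}{\mu_0(x)\mu_2(x)-\mu_1(x)^2}\cdot\frac{\varphi(v)}h,
\qquad
\mu_j(x)=\int_{-x/h}^{(1-x)/h}\tau^j\varphi(\tau)\,d\tau .
\end{equation}
The first factor is the usual linear correction \citep{GM79,Jones93}. For fixed $v$ and fixed $x\in(0,1)$, it tends to $1$ exponentially fast as $h\to0$.

Both kernels satisfy
\begin{equation}\label{eq:k1}
|k(x,s)|\le Ch^{-1}\exp(-|x-s|/h),\qquad \int k(x,s)\,ds=1,
\end{equation}
and the kernel \eqref{eq:gauss} also satisfies
\begin{equation}\label{eq:k2}
|\partial_xk(x,s)|\le Ch^{-2},\qquad \int(s-x)k(x,s)\,ds=0.
\end{equation}
The integrals follow directly from the definitions. The bounds for \eqref{eq:gauss} hold because $|\mu_j|\le1$ and $|\mu_j'|\le C/h$ for $j\le2$, and because the denominator is bounded below. Indeed, the denominator is the integral of $\frac12(\tau-\tau')^2\varphi(\tau)\varphi(\tau')$ over $[-x/h,(1-x)/h]^2$, a square that contains $[0,1]^2$ or $[-1,0]^2$.

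When $\hat f$ is admissible, we define $\hat g$ as the limit of \eqref{eq:ssk} with $F=\hat f$. Otherwise we set $\hat g=1$. As in \citet{Park25}, the product form reduces each step to univariate smoothing, since for any admissible $G$,
\begin{equation}\label{eq:oned}
\int\frac{\hat f(x,y)}{G(y)}\,dy=\frac1{2n}\sum_{i=1}^n\bigl\{k(x,X_i)w(Y_i)+k(x,Y_i)w(X_i)\bigr\},
\quad w(s)=\int\frac{k(y,s)}{G(y)}\,dy.
\end{equation}
Corollary~1 of that paper identifies the output of its kernel algorithm with the exact balancing of $\hat f$, and its proof of the rates concerns that object. The recursion printed as its Algorithm~4 is an approximation that evaluates the weights at the data points. That recursion has no fixed point for the Gaussian kernel, because a finite Gaussian mixture is analytic and vanishes at infinity, and so cannot equal $1$ on $[0,1]$. We make no claim about it.

\subsection{Bandwidth Selection}
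We allow any deterministic bandwidth $h=h_n$ with
\begin{equation}\label{eq:h}
h\to0,\qquad nh^2/\log n\to\infty.
\end{equation}
Put $m=1$ for the histogram and $m=2$ for the kernel \eqref{eq:gauss}. The theoretically optimal bandwidths in \citet{Park25} are the textbook ones for estimating $f$ \citep{Simonoff96}. They minimize the order $h^{2m}+(nh^2)^{-1}$ of the mean integrated squared error. Thus $h\asymp n^{-1/4}$ for the histogram and $h\asymp n^{-1/6}$ for the Gaussian kernel, and both satisfy \eqref{eq:h}.

\section{Theoretical Results}
We first record that the iteration converges. This is known, and we include an elementary proof to keep the paper self-contained. The two-sided bound is the symmetric form of \citet[Lemma~2]{Landa22}.

\begin{theorem}\label{th:conv}
Let $F$ be symmetric and measurable with $0<a\le F\le b$. The iteration \eqref{eq:ssk} converges uniformly to a bias function of $F$. Every bias function $G$ of $F$ satisfies $a/\sqrt b\le G\le b/\sqrt a$.
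\end{theorem}

The main result treats both estimators at once.

\begin{theorem}\label{th:main}
Let $f$ satisfy (a) and (b) of Section~\ref{sec:model}, and let $h$ satisfy \eqref{eq:h}. Let $\hat f$ be the histogram ($m=1$) or the boundary-corrected Gaussian estimator ($m=2$). Then $\hat f$ is admissible with probability tending to one, and
\[
\norm{\hat g-g}_2=O_P\bigl(h^m+(nh)^{-1/2}\bigr).
\]
In particular, the error is $O_P(n^{-1/4})$ for the histogram with $h\asymp n^{-1/4}$, and $O_P(n^{-1/3})$ for the corrected Gaussian kernel with $h\asymp n^{-1/6}$.
\end{theorem}

By the bounds in Theorem~\ref{th:conv}, the same rates hold for $\norm{1/\hat g-1/g}_2$. The stochastic term is that of a univariate problem, so smaller bandwidths give better bounds. The histogram with $h\asymp n^{-1/3}$ attains $O_P(n^{-1/3})$, and the corrected kernel with $h\asymp n^{-1/5}$ attains $O_P(n^{-2/5})$. The proof rests on Theorem~\ref{th:stab}, a deterministic inequality given in the appendix.

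The last result explains the boundary correction. It is not used in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:plain}
Let $f$ and $h$ be as in Theorem~\ref{th:main}. Let $\hat g_0$ be the bias function of the estimator \eqref{eq:fhat} with the uncorrected kernel $k_0(x,s)=h^{-1}\varphi((s-x)/h)$. Then:
\begin{enumerate}[(i)]
\item $\norm{\hat g_0/\mu_0-g}_2=O_P\bigl(h^{3/2}+(nh)^{-1/2}\bigr)$;
\item $\norm{\hat g_0-g}_2\ge c\sqrt h$ with probability tending to one;
\item $\norm{\hat g_0-g}_{L^2(J)}=O_P\bigl(h^2+(nh)^{-1/2}\bigr)$ for each fixed compact interval $J\subset(0,1)$.
\end{enumerate}
\end{proposition}

At $h\asymp n^{-1/6}$, the uncorrected estimator therefore has error $O_P(n^{-1/3})$ on $J$, but error at least of order $n^{-1/12}$ on $[0,1]$. No bandwidth satisfying \eqref{eq:h} gives it the rate $n^{-1/3}$ on the whole interval.

\begin{thebibliography}{99}
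\bibitem[Borwein et~al.(1994)]{BLN94}
Borwein, J.~M., Lewis, A.~S., and Nussbaum, R.~D. (1994). Entropy minimization, $DAD$ problems, and doubly stochastic kernels. \emph{Journal of Functional Analysis}, 123:264--307.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Duan et~al.(2026)]{DLP26}
Duan, D., Lyu, H., and Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.

\bibitem[Gasser and M\"uller(1979)]{GM79}
Gasser, T. and M\"uller, H.-G. (1979). Kernel estimation of regression functions. In \emph{Smoothing Techniques for Curve Estimation}, Lecture Notes in Mathematics 757, pages 23--68. Springer.

\bibitem[Imakaev et~al.(2012)]{Imakaev12}
Imakaev, M., Fudenberg, G., McCord, R.~P., Naumova, N., Goloborodko, A., Lajoie, B.~R., Dekker, J., and Mirny, L.~A. (2012). Iterative correction of Hi-C data reveals hallmarks of chromosome organization. \emph{Nature Methods}, 9:999--1003.

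\bibitem[Jones(1993)]{Jones93}
Jones, M.~C. (1993). Simple boundary correction for kernel density estimation. \emph{Statistics and Computing}, 3:135--146.

\bibitem[Knight et~al.(2014)]{KRU14}
Knight, P.~A., Ruiz, D., and U\c{c}ar, B. (2014). A symmetry preserving algorithm for matrix scaling. \emph{SIAM Journal on Matrix Analysis and Applications}, 35:931--955.

\bibitem[Landa(2022)]{Landa22}
Landa, B. (2022). Scaling positive random matrices: concentration and asymptotic convergence. \emph{Electronic Communications in Probability}, 27. Numbering as in arXiv:2012.06393.

\bibitem[Landa and Cheng(2023)]{LC23}
Landa, B. and Cheng, X. (2023). Robust inference of manifold density and geometry by doubly stochastic scaling. \emph{SIAM Journal on Mathematics of Data Science}, 5. Numbering as in arXiv:2209.08004.

\bibitem[Nowosad(1966)]{Nowosad66}
Nowosad, P. (1966). On the integral equation $\kappa f=1/f$ arising in a problem in communication. \emph{Journal of Mathematical Analysis and Applications}, 14:484--492.

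\bibitem[Park et~al.(2025)]{Park25}
Park, J., Hao, N., Niu, Y.~S., and Hu, M. (2025). Kernel density balancing. arXiv:2506.12626.

\bibitem[Rigollet and Stromme(2022)]{RS22}
Rigollet, P. and Stromme, A.~J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

\bibitem[Simonoff(1996)]{Simonoff96}
Simonoff, J.~S. (1996). \emph{Smoothing Methods in Statistics}. Springer.

\bibitem[Sinkhorn(1964)]{Sinkhorn64}
Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35:876--879.

\bibitem[Sinkhorn(1972)]{Sinkhorn72}
Sinkhorn, R. (1972). Continuous dependence on $A$ in the $D_1AD_2$ theorems. \emph{Proceedings of the American Mathematical Society}, 32:395--398.
\end{thebibliography}

\section{Appendix}
\subsection{Proofs}
\subsubsection{Proof of Theorem \ref{th:conv}}
\begin{proof}
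We use Doeblin's minorization argument from the theory of Markov chains. Put $q_t=r_t^{-1/2}$ and $\rho_t=\sup q_t/\inf q_t$. By \eqref{eq:ssk},
\[
r_{t+1}(x)=\frac{\bar q_t(x)}{q_t(x)},\qquad \bar q_t(x)=\int\pi_t(x,y)q_t(y)\,dy,
\]
where $\pi_t(x,\cdot)$ is the probability density proportional to $F(x,\cdot)/G_t$. In particular, $1/\rho_t\le r_{t+1}\le\rho_t$.

Let $\theta=a/b$. Each $\pi_t(x,\cdot)$ is at least $\theta$ times the probability density proportional to $1/G_t$, which does not depend on $x$. Hence
\[
\sup\bar q_t-\inf\bar q_t\le(1-\theta)(\sup q_t-\inf q_t).
\]
Since $\inf\bar q_t\ge\inf q_t$, the arithmetic--geometric mean inequality gives
\[
\rho_{t+1}\le\sqrt{\rho_t\{1+(1-\theta)(\rho_t-1)\}}\le1+(1-\theta/2)(\rho_t-1).
\]
Thus $\sum_t\norm{\log r_t}_\infty<\infty$. It follows that $\log G_t$ converges uniformly and $r_t\to1$, so the limit of $G_t$ solves \eqref{eq:bal}.

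For any bias function $G$, put $I=\int1/G$. Equation \eqref{eq:bal} gives $aI\le G\le bI$. Integrating the reciprocals gives $1/b\le I^2\le1/a$, and the bounds follow.
\end{proof}

\subsubsection{Theorem \ref{th:stab} and Proof}
\begin{theorem}\label{th:stab}
Let $\hat f$ be any symmetric measurable function with $0<a\le\hat f\le b$, and let $\hat g$ be a bias function of $\hat f$. For any admissible function $g$ on $[0,1]$, put
\[
R(x)=\int\frac{\hat f(x,y)}{g(x)g(y)}\,dy-1,\qquad \kappa=\inf_{x,y}\frac{\hat f(x,y)}{g(x)g(y)}.
\]
Then
\begin{equation}\label{eq:key}
\left\lVert\frac{\hat g-g}{\hat g+g}\right\rVert_2\le\frac2\kappa\norm{R}_2 .
\end{equation}
Consequently $\norm{\hat g-g}_2\le C\norm{R}_2$, where $C$ depends only on $a$, $b$ and $\sup g$.
\end{theorem}

\begin{proof}
Let $z=(\hat g-g)/(\hat g+g)$ and $\sigma=1/g+1/\hat g$. Then $1/g=\sigma(1+z)/2$ and $1/\hat g=\sigma(1-z)/2$, so
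\[
\frac1{g(x)g(y)}-\frac1{\hat g(x)\hat g(y)}=\frac{\sigma(x)\sigma(y)}2\{z(x)+z(y)\}.
\]
Multiply by $\hat f(x,y)$ and integrate over $y$ to obtain
\begin{equation}\label{eq:lin}
R(x)=\int W(x,y)\{z(x)+z(y)\}\,dy,\qquad W(x,y)=\tfrac12\sigma(x)\hat f(x,y)\sigma(y).
\end{equation}
The function $W$ is symmetric, and $W\ge\kappa/2$ because $\sigma\ge1/g$. Therefore
\begin{equation}\label{eq:energy}
\int Rz=\frac12\iint W(x,y)\{z(x)+z(y)\}^2\,dx\,dy\ge\frac\kappa2\Bigl\{\norm{z}_2^2+\Bigl(\int z\Bigr)^2\Bigr\}.
\end{equation}
The Cauchy--Schwarz inequality now gives \eqref{eq:key}. The last claim follows because $\hat g\le b/\sqrt a$ and $\kappa\ge a/(\sup g)^2$.
\end{proof}

The case $R=0$, together with \eqref{eq:bal}, shows that the bias function is unique.

\subsubsection{Proof of Theorem \ref{th:main}}
We use Bernstein's inequality \citep[Chapter~2]{BLM13}. If $\xi_1,\dots,\xi_n$ are independent and centered, with $|\xi_i|\le B$ and $\E\xi_i^2\le V$, then for $\eta>0$,
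\[
P\Bigl(\Bigl|\frac1n\sum_{i=1}^n\xi_i\Bigr|>\eta\Bigr)\le2\exp\Bigl(-\frac{n\eta^2}{2V+2B\eta/3}\Bigr).
\]

\begin{proof}
\emph{Step 1: the mean of $\hat f$.} By the symmetry of $f$ and \eqref{eq:k1},
\[
\E\hat f(x,y)-f(x,y)=\iint k(x,s)k(y,s')\{f(s,s')-f(x,y)\}\,ds\,ds'.
\]
Expand $f$ to first order about $(x,y)$. By \eqref{eq:k1}, the linear terms contribute $O(h)$ and the remainder contributes $O(h^2)$, uniformly in $(x,y)$. For the Gaussian kernel the linear terms vanish by \eqref{eq:k2}. Hence $\norm{\E\hat f-f}_\infty\le Ch^m$.

\emph{Step 2: $\hat f$ lies between positive constants.} Put $a=\frac12\min f$ and $b=2\max f$. By \eqref{eq:k1}, the summands of \eqref{eq:fhat} have absolute value and second moment at most $Ch^{-2}$. Bernstein's inequality gives, at each point,
\[
P\bigl(|\hat f(x,y)-\E\hat f(x,y)|>a/2\bigr)\le2\exp(-cnh^2).
\]
For the histogram, $\hat f-\E\hat f$ is constant on each of $h^{-2}$ cells. For the Gaussian kernel, it is Lipschitz with constant $Ch^{-3}$, so it is within $Ch$ of its values on a grid of mesh $h^4$. In either case a union bound over at most $Ch^{-8}$ points suffices. Together with Step~1, it shows that for large $n$ the event $\Omega_n=\{a\le\hat f\le b\text{ on }[0,1]^2\}$ fails with probability at most $Ch^{-8}\exp(-cnh^2)$. This tends to zero by \eqref{eq:h}.

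\emph{Step 3: the residual.} Define $R$ as in Theorem~\ref{th:stab}, with $g$ the true bias function. By \eqref{eq:bal},
\begin{equation}\label{eq:res}
R(x)=\int\frac{\hat f(x,y)-f(x,y)}{g(x)g(y)}\,dy,
\end{equation}
so $|\E R(x)|\le Ch^m$ by Step~1. Next apply \eqref{eq:oned} with $G=g$. The function $w$ is deterministic, and $|w|\le C$ by \eqref{eq:k1}. Thus
\[
\operatorname{Var}R(x)\le\frac Cn\int k(x,s)^2\,ds\le\frac C{nh},
\]
and so $\E\norm{R}_2^2\le C\{h^{2m}+(nh)^{-1}\}$. On $\Omega_n$, Theorem~\ref{th:stab} gives $\norm{\hat g-g}_2\le C\norm{R}_2$. Markov's inequality completes the proof.
\end{proof}

\subsection{The Uncorrected Gaussian Kernel}
\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Note that $1/3\le\mu_0\le1$. Let $\hat f$ be the estimator \eqref{eq:fhat} with kernel $k(x,s)=k_0(x,s)/\mu_0(x)$. It is the uncorrected estimator divided by $\mu_0(x)\mu_0(y)$, so its bias function is $\hat g=\hat g_0/\mu_0$. Thus
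\begin{equation}\label{eq:split}
\hat g_0-g=\mu_0(\hat g-g)-(1-\mu_0)g.
\end{equation}
This kernel satisfies \eqref{eq:k1} and the derivative bound in \eqref{eq:k2}. Its first moment is $h\mu_1(x)/\mu_0(x)$, where $\mu_1(x)=\varphi(x/h)-\varphi((1-x)/h)$. In particular, $\norm{\mu_1}_2^2\le\norm{\mu_1}_1\le h$. Step~1 above now gives
\[
|\E\hat f(x,y)-f(x,y)|\le C\{h^2+h|\mu_1(x)|+h|\mu_1(y)|\}.
\]
Step~2 is unchanged. With $\Delta=h^2+(nh)^{-1/2}$, Step~3 gives
\begin{equation}\label{eq:plainres}
\{\E R(x)^2\}^{1/2}\le C\{\Delta+h|\mu_1(x)|\}.
\end{equation}

(i) By \eqref{eq:plainres}, $\E\norm{R}_2^2\le C(\Delta^2+h^3)$. Apply Theorem~\ref{th:stab} on $\Omega_n$.

(ii) By (i) and $nh^2\to\infty$, the first term in \eqref{eq:split} has norm $o_P(\sqrt h)$. On $[0,h]$ we have $1-\mu_0\ge\int_{-\infty}^{-1}\varphi>0$, so the second term has norm at least $c\sqrt h$.

(iii) We work on $\Omega_n$, where $c\le W\le C$ by Theorem~\ref{th:conv}. Define
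\[
(L\zeta)(x)=\int W(x,y)\{\zeta(x)+\zeta(y)\}\,dy,
\]
so that \eqref{eq:lin} reads $Lz=R$. The calculation \eqref{eq:energy} gives $\norm{\zeta}_2\le C\norm{L\zeta}_2$ for every bounded $\zeta$. Put $z_1(x)=R(x)/\int W(x,y)\,dy$. Then
\[
L(z-z_1)(x)=-\int W(x,y)z_1(y)\,dy,
\]
which is at most $C\norm{R}_1$ in absolute value. Hence
\[
\norm{z}_{L^2(J)}\le\norm{z_1}_{L^2(J)}+\norm{z-z_1}_2\le C\bigl(\norm{R}_{L^2(J)}+\norm{R}_1\bigr).
\]
On $J$, both $\mu_1$ and $1-\mu_0$ are $O(h^2)$. Since also $\norm{\mu_1}_1\le h$, \eqref{eq:plainres} shows that the right-hand side is $O_P(\Delta)$. Finally $|\hat g-g|\le C|z|$, and \eqref{eq:split} gives the claim.
\end{proof}

\subsection{A Remark on the Lipschitz Constant}
Let $f$ and $\hat f$ be symmetric and measurable with values in $[a,b]$, where $a>0$. Theorems~\ref{th:conv} and~\ref{th:stab} and Equation~\eqref{eq:res} give
\[
\norm{\hat g-g}_2+\norm{1/\hat g-1/g}_2\le C(a,b)\,\norm{\hat f-f}_2 .
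\]
Theorem~3 of \citet{Park25} states such a bound for the balancing functions $1/g$ and $1/\hat g$ with the constant $M^2$, where $M$ is their maximum. That constant is too small in general.

To see this, take $\psi(x)=\cos\pi x$ and, for small $\eta>0$, the positive densities
\[
f(x,y)=1-\tfrac45\psi(x)\psi(y),\qquad \hat f(x,y)=f(x,y)+\eta\{\psi(x)+\psi(y)\}.
\]
Then $g=1$ and $\norm{\hat f-f}_2=\eta$. Since $\int\psi=0$ and $\int\psi^2=1/2$, the trial function $1+\frac53\eta\psi$ has residual $O(\eta^2)$ for $\hat f$. By Theorem~\ref{th:stab}, $\hat g=1+\frac53\eta\psi+O(\eta^2)$ in $L^2$, and hence uniformly by \eqref{eq:bal}. As $\eta\to0$, we obtain $M\to1$, whereas $\norm{1/\hat g-1/g}_2/\eta\to5/(3\sqrt2)>1$.

\end{document}
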